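# On Learning Obstructed and Deformed Visual Concepts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much damage the patterns of a visual concept can sustain before the concept becomes hard to learn. A concept consists of $s$ patterns in an $n\times n$ picture. Each may be obstructed by $k$ squares of side $r$, or deformed by $k$ edits affecting $r$ consecutive rows or pixels. We give mistake-bound algorithms of complexity $\mathrm{poly}(n,s)\cdot(2r)^{O(k)}$, where earlier methods cost $n^{O(k)}$. The algorithms also have statistical query versions, and in that model we show that efficient learning is possible if and only if $k\log 2r=O(\log n)$. Our method explains an example by comparing it with earlier examples, and we prove that explanations drawn from a single example cannot achieve these bounds. It also learns unions of $s$ edit-distance balls of radius $k$ with $s^2 2^{O(k)}$ mistakes, regardless of the alphabet and the lengths of the strings.

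**Keywords:** Computational Learning, Visual Concepts, Obstruction Noise, Edit Distance

## 1. Introduction

A visual concept (Shvaytser, 1990) labels a picture positive when it contains one of an unknown collection of patterns. Kushilevitz and Roth (1996) showed that such concepts are learnable whenever the possible shapes of the patterns can be listed in polynomial time. The reason is *polynomial explainability*: a positive picture yields a short list of candidate patterns, one of which belongs to the target.

This argument needs the pattern to appear intact. If it may be damaged in $k$ places, the list must include a guess of those places, and it grows to length $n^{O(k)}$. Kushilevitz and Roth gave a separate algorithm for one pattern with obstructed pixels, and observed that it breaks down for two. An obstructed pattern in their sense is a conjunction of pixels and one counting test, so $s$ patterns can also be learned in time $n^{O(s)}$ by the distributive law (Pitt & Valiant, 1988). We know of no earlier polynomial algorithm in which both $k$ and $s$ may grow.

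Must the learner pay for not knowing *where* the damage is? We show that it need not. A distortion of extent $r$ costs a factor polynomial in $2r$, however large the picture and however many patterns there are. Thus one can tolerate $O(\log n)$ obstructed pixels, or $O(\log n/\log\log n)$ obstructing squares of polylogarithmic side. The same bounds hold for deformations, which move large parts of a pattern out of place. For statistical query algorithms, which suffice for all polynomially explainable classes, these amounts of damage are optimal.

The idea is to use an earlier positive example as a *reference*. The reference is itself damaged, and the learner does not know which pattern it shows. Nevertheless, once it is fixed, the damaged versions of its pattern fall into few groups, and each new example suggests only few groups.

The closest other work on approximate patterns concerns a single ball. Finding a Hamming ball consistent with a sample is NP-hard, but is fixed-parameter tractable when the center and the examples have few ones (Eiben et al., 2023). Edit-distance balls of unrestricted radius are hard to learn when the hypothesis must be a ball (de la Higuera, Janodet, & Tantini, 2008), and positive results use correction queries (Becerra-Bonache et al., 2008). Golovnev et al. (2019) study the learning of exact string patterns. Blum and Ravichandran (2024) recover objects that occlude one another from unlabeled images, under structural assumptions on the objects. We make no assumption on the contents of the patterns or on the distribution of examples.

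Section 2 recalls the learning models. Section 3 introduces explanation by comparison, and Section 4 applies it to obstruction and deformation. Section 5 treats noisy labels and proves the matching lower bound. Section 6 discusses the scope of the results.

## 2. Preliminaries

We identify a concept with its set of positive examples in an instance space $X$. In the *mistake-bound* model (Littlestone, 1988), the learner predicts the labels of an arbitrary sequence of examples and is corrected after each error. It is efficient if its number of errors and its time per example are polynomial. Such a learner yields a PAC learner (Littlestone, 1989). Hypotheses need not belong to the concept class.

In the *statistical query* (SQ) model (Kearns, 1993), examples come from an arbitrary distribution. The learner may draw unlabeled examples. It may also request the probability of any efficiently computable predicate of a labeled example, up to an additive *tolerance* $\tau$. It must reach error at most $\varepsilon$ with probability at least $1-\delta$, and it is efficient if its running time and $1/\tau$ are polynomial.

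A *picture* is an $n\times n$ binary array, with 1 standing for black. A *shape* $S$ is a set of pixels, and a *pattern* of shape $S$ is an element of $\{0,1\}^S$. A *window* is a contiguous rectangular subarray of a picture, so a picture has at most $n^4$ windows. Throughout, $k,r\ge1$ are known to the learner, and logarithms are to base 2.

## 3. Explanation by Comparison

Let $\mathcal A$ be an algorithm that receives $d$ references $a_1,\dots,a_d\in X$ and an example $x$, and returns at most $q$ strings, called *tokens*. A *rule* is a tuple $(a_1,\dots,a_d,\lambda)$. It is satisfied by $x$ if $\lambda\in\mathcal A(a_1,\dots,a_d,x)$.

**Definition.** A set $T\subseteq X$ is *explained at* $(a_1,\dots,a_d)$ if it is exactly the set of examples satisfying some rule $(a_1,\dots,a_d,\lambda)$. For $i<d$, the set $T$ is *explained at* $(a_1,\dots,a_i)$ if, for every $a_{i+1}\in T$, it is a union of at most $w$ sets that are explained at $(a_1,\dots,a_{i+1})$. A family $\mathcal M$ is *$(q,w)$-explainable by $d$ comparisons* if, for some such $\mathcal A$, all its members are explained at the empty sequence.

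For $d=1$ this says that for every $T\in\mathcal M$ and $a\in T$ there is a set $W$ of at most $w$ tokens with
$$x\in T\iff \mathcal A(a,x)\cap W\neq\emptyset .$$
We will use only $d=1$ and $d=2$.

**THEOREM 1** *Let $\mathcal M$ be $(q,w)$-explainable by $d$ comparisons, and put $P=sw^d$. Unions of at most $s$ members of $\mathcal M$ are learnable with at most $P+qP^{d+1}$ mistakes. For fixed $d$, the time per example is polynomial in $P$, $q$ and the running time of $\mathcal A$.*

**Proof:** We add a store of references to the algorithm of Blum (1992) and Kushilevitz and Roth (1996). The hypothesis is a disjunction of rules. Both it and the store start empty. After a mistake on $x$, the learner acts as follows.

- If $x$ is positive, it stores $x$. Then, for every $d$-tuple of stored examples, with repetitions allowed, it adds all rules on that tuple that $x$ satisfies.
- If $x$ is negative, it deletes all rules that $x$ satisfies.

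Suppose a subset $T$ of the target is explained at a sequence $(a_1,\dots,a_i)$ of stored examples. Consider the trials from the one in which the last of these is stored onward, or all trials if $i=0$. We claim that at most $w^{d-i}$ of them are mistakes on members of $T$.

If $i=d$, the first such mistake adds the rule defining $T$. No negative example satisfies this rule, so it is never deleted, and there is no second mistake. If $i<d$, let $a_{i+1}\in T$ be the example of the first such mistake. Then $T$ is a union of at most $w$ sets explained at $(a_1,\dots,a_{i+1})$. By downward induction, each accounts for at most $w^{d-i-1}$ mistakes from that trial onward. This proves the claim.

The case $i=0$ bounds the mistakes on positive examples by $P$. Each adds at most $qP^d$ rules, and each mistake on a negative example deletes at least one. ■

**Example:** Fix a shape, and identify patterns and pictures with their sets of black pixels in it. The obstruction noise of Kushilevitz and Roth turns $p$ into
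$$T_p=\{x\supseteq p:\ |x|\le|p|+k\}.$$
Let $\mathcal A(a,x)$ return the single token $(a\setminus x,\,|x|)$. If $a\in T_p$, then $x\in T_p$ exactly when $a\setminus x\subseteq a\setminus p$ and $|p|\le|x|\le|p|+k$. Hence $w=(k+1)2^k$ suffices, and polynomially many such patterns are learnable when $k=O(\log n)$. □

### 3.1. The Need for References

One might hope to find a different disjunctive representation in which the sets $T_p$ are polynomially explainable in the original sense. The next theorem rules this out for every unbounded $k\le n$, by taking a shape with about $n^2$ pixels.

**THEOREM 2** *Let the shape have $N=2\ell+k$ pixels. Suppose each $T_p$ is the union of a family $W(p)$ of at most $w$ arbitrary sets. Suppose also that a randomized procedure maps each $x$ to a list of at most $q$ sets, and that whenever $x\in T_p$, with probability at least $\gamma$ the list includes a member of $W(p)$ containing $x$. Then $(q+w)/\gamma\ge(N/2k)^{k/2}$.*

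**Proof:** Consider only $|p|=\ell$ and $|x|=\ell+k$. There are $M=\binom N\ell$ sets of each kind, and $M\binom{\ell+k}{k}$ pairs with $x\in T_p$. Fix the random choices so that the procedure succeeds on at least a $\gamma$ fraction of these pairs.

For a set $R$, let $P_R$ consist of the $p$ with $R\in W(p)$, and let $X_R$ consist of the $x\in R$ whose list includes $R$. Every successful pair lies in some $P_R\times X_R$. Also $\sum_R|P_R|\le wM$ and $\sum_R|X_R|\le qM$.

Suppose $P_R$ and $X_R$ are nonempty. The union of the members of $P_R$ is contained in every member of $X_R$, so its size is $\ell+j$ for some $0\le j\le k$. Therefore $|P_R|\le\binom{\ell+j}{j}$ and $|X_R|\le\binom{\ell+k-j}{k-j}$. With $h=\lfloor k/2\rfloor$, one of these is at most $\binom{\ell+h}{h}$, and so
$$|P_R||X_R|\le\binom{\ell+h}{h}\big(|P_R|+|X_R|\big).$$
Summing over $R$ gives
$$\frac{q+w}{\gamma}\ \ge\ \prod_{i=h+1}^{k}\frac{\ell+i}{i}\ \ge\ \Big(\frac{\ell+k}{k}\Big)^{k/2}\ \ge\ \Big(\frac N{2k}\Big)^{k/2}.\qquad■$$

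## 4. Learning Damaged Visual Concepts

### 4.1. Obstruction

A *square* is an axis-parallel $r\times r$ block of pixels, possibly extending beyond the picture. Fix a nonempty set $\Gamma\subseteq\{0,1\}$ of colors that an obstructing object may show.

An *obstructed pattern* is a pattern $p$ of shape $S$ together with a *budget* $\kappa\le k$. A picture $x$ *matches* it if there are at most $\kappa$ squares such that $x_v\in\Gamma$ for every covered pixel $v\in S$, and $x_v=p_v$ for every other $v\in S$. A concept is the set of pictures matching at least one of $s$ obstructed patterns.

The example of Section 3 is the case $r=1$, $\Gamma=\{1\}$. The choice $\Gamma=\{0\}$ models over-exposure, and $\Gamma=\{0,1\}$ allows objects of arbitrary texture.

**THEOREM 3** *Obstructed patterns with shapes from a given list of $t$ shapes are $(t(2r)^{7k},(2r)^{7k})$-explainable by one comparison. Concepts with $s$ such patterns are learnable with $ts^2(2r)^{O(k)}$ mistakes, in time $\mathrm{poly}(n,s,t)(2r)^{O(k)}$ per example.*

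**Proof:** We describe the tokens for one shape $S$, ignoring all pixels outside it. The algorithm returns the tokens of all shapes, each labeled with its shape.

Given a reference $a$ and $u\in\{0,1\}^S$, let $N(u)$ be the set of squares containing a pixel where $u$ differs from $a$. For sets $U,V$ of squares, define a *template* $u[U,V]$. It has the symbol $*$ on the pixels covered by $V$, agrees with $a$ on the remaining pixels covered by $U$, and agrees with $u$ elsewhere.

If $|N(x)|>8kr^2$, the shape contributes nothing to $\mathcal A(a,x)$. Otherwise it contributes the tokens
$$(x[U,V],\,V,\,|U|)$$
for all disjoint $U,V\subseteq N(x)$ such that $|U|+|V|\le k$ and $x$ has colors in $\Gamma$ on all pixels covered by $U\cup V$. There are at most $2^k\sum_{i\le k}\binom{8kr^2}{i}\le(44r^2)^k$ of them.

Now let $a$ match $p$ with budget $\kappa$. A square meets fewer than $4r^2$ squares, so $|N(p)|\le4kr^2$. Let $W$ consist of the tokens
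$$(p[U',V],\,V,\,j)$$
for all disjoint $U',V\subseteq N(p)$ and $j\ge0$ such that $j+|U'|+|V|\le\kappa$ and $a$ has colors in $\Gamma$ on all pixels covered by $U'$. Then $|W|\le(k+1)(44r^2)^k\le(2r)^{7k}$.

Suppose $\mathcal A(a,x)$ meets $W$. Then $x[U,V]=p[U',V]$ for sets as above with $|U|+|U'|+|V|\le\kappa$. On pixels covered by $U\cup V$, the color of $x$ is in $\Gamma$. On the other pixels covered by $U'$, it equals the color of $a$, which is in $\Gamma$. Elsewhere $x$ agrees with $p$. Hence $x$ matches $p$.

Conversely, suppose $x$ matches $p$ through a set $Q$ of squares. Then $x$ and $a$ agree outside at most $2k$ squares, so $|N(x)|\le8kr^2$. Put
$$V=Q\cap N(x)\cap N(p),\qquad U=(Q\cap N(x))\setminus N(p),\qquad U'=(Q\cap N(p))\setminus N(x).$$
We have $p=a$ on the squares of $U$, and $x=a$ on those of $U'$. In particular, all the conditions on colors and sizes hold.

Both $x[U,V]$ and $p[U',V]$ equal $*$ under $V$, and both equal $a$ on the remaining pixels under $U\cup U'$. A pixel where $x\ne p$ lies in a square of $Q$, and one of $x,p$ differs from $a$ at that pixel, so the square belongs to $U\cup U'\cup V$. The two templates therefore agree everywhere, and $\mathcal A(a,x)$ meets $W$. The learning bounds follow from Theorem 1. ■

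Patterns that may appear at any location are handled by including all their translates, which multiplies $s$ and $t$ by at most $n^2$.

### 4.2. Edited Strings

An *edit* replaces a substring of length at most $r$ by any string of length at most $r$. Either may be empty. Let $\mathrm{ed}(u,v)$ be the least number of edits turning $u$ into $v$. This is a metric, and for $r=1$ it is the Levenshtein distance.

The previous proof used the fact that $a$, $x$ and $p$ share one system of coordinates. With insertions and deletions, the best alignment of $x$ with $p$ need not be consistent with the best alignments of either with $a$. We will instead scan all three strings together.

We state the basic facts in a form that also serves for pictures. An *array* is a string whose letters are binary strings, its *rows*. A *vertical* edit is an edit of the string of rows, and a *horizontal* edit is an edit within one row. Write $u\sim_{i,j}v$ if at most $i$ vertical and $j$ horizontal edits turn $u$ into $v$. For $j=0$, the relation and the following lemma make sense over any alphabet.

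A *matching* of $u$ with $v$ is a sequence of pairs of positions, increasing in both coordinates. The unpaired letters form *gaps* before, between and after the pairs. A gap with $\alpha$ letters of $u$ and $\beta$ letters of $v$ has weight $\lceil\max(\alpha,\beta)/r\rceil$. The *weight* of the matching is the total weight of its gaps, and its *cost* is the sum of the distances between paired rows.

**LEMMA 1** *(a) $u\sim_{i,j}v$ if and only if some matching has weight at most $i$ and cost at most $j$.*

*(b) Removing a common first letter from $u$ and $v$ preserves $\sim_{i,j}$.*

*(c) Let $u\sim_{i,j}v$, where $u,v$ are not both empty and have no common first letter. Then either one can remove prefixes of length at most $r$, not both empty, so that $\sim_{i-1,j}$ holds, or the first rows are at a distance $e\ge1$ and $\sim_{i,j-e}$ holds after removing them.*

**Proof:** (a) A gap of weight $c$ can be rewritten with $c$ vertical edits, which gives one direction. For the other, start with the identity matching and apply the edits to the second string in turn. A horizontal edit raises the cost by at most 1. A vertical edit destroys $e\le r$ consecutive pairs and affects only the $e+1$ gaps around them, which merge. On each side, the merged gap has at most $r$ more letters than these gaps had together. So the weight rises by at most 1.

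(b) It suffices to make the matching pair the two first letters. If both are unpaired, pair them. If one is paired with a later letter, then the other is unpaired. In that case replace this pair by the pair of first letters, which merges the first gap into the second. Neither change increases the weight or the cost.

(c) If the first gap is nonempty, remove its first $r$ letters on each side, or all of them on a side with fewer. Otherwise the first rows are paired, and we remove that pair. ■

Parts (b) and (c) give a polynomial dynamic program for $\mathrm{ed}$. They also give greedy alignments, as in Ukkonen (1985) and Landau and Vishkin (1988). If $x\sim_{i,j}p$, apply (b) whenever possible and (c) otherwise. The result is a factorization
$$x=z_0x_1z_1\cdots x_cz_c,\qquad p=z_0p_1z_1\cdots p_cz_c,$$
which we call a *greedy alignment* with *blocks* $(x_h,p_h)$. Here $|x_h|,|p_h|\le r$, and the suffixes starting at $x_h$ and $p_h$ have no common first letter. At most $i$ blocks come from the first alternative of (c), and we call them *vertical*. The others are *horizontal*. They are pairs of rows with distances summing to at most $j$. Thus $c\le i+j$.

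**Definition.** A *walk* of $u$ against $a$ consumes both strings from the left and writes a template. A *copy* step removes a common first letter from the two remainders and writes it. A *move* is permitted only when the remainders have no common prefix of length $r$. It removes prefixes $u'$ of $u$ and $a'$ of $a$, each of length at most $r$, and is of one of three kinds:

- a *keep* writes $u'$;
- a *restore* writes $a'$;
- a *blank* writes a new symbol $*$.

At the end of the walk, all of $u$ must have been consumed.

There are at most $r$ choices for the number of copies preceding a move, and at most $3(r+1)^2$ choices for the move. The copies after the last move are forced. Hence the number of walks with at most $b$ moves is at most
$$(12r^3+1)^b\le(2r)^{4b},\tag{1}$$
whatever the lengths of the strings, and these walks are easily enumerated. The next lemma shows that two nearby strings can reach the same template, sharing the blocks of their alignment between them.

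**LEMMA 2** *Given a string $a$ and a greedy alignment of $x$ with $p$ having $c$ blocks, there are walks of $x$ and of $p$ against $a$ that write the same template and have at most $\mathrm{ed}(a,p)+4c$ moves each. Each block $(x_h,p_h)$ is treated in one of the following ways, and there are no other restores or blanks:*

1. *The walk of $x$ restores, with $u'=x_h$ and $a'=p_h$.*
2. *The walk of $p$ restores, with $u'=p_h$ and $a'=x_h$.*
3. *Both walks blank at the same place in the template, with $u'=x_h$ and $u'=p_h$ respectively.*

**Proof:** We construct the walks together, following the alignment. After each round they will have the same template and the same remainder of $a$. Let $\bar a,\bar x,\bar p$ denote the remainders, and put $\Phi=\mathrm{ed}(\bar a,\bar p)$.

*A block is next.* Suppose $\bar p$ and $\bar a$ share a prefix of length $r$. Then $p_h$ is a prefix of $\bar a$. By greediness $\bar x$ and $\bar a$ have no common first letter, so the walk of $x$ may move. It restores as in item 1, while the walk of $p$ copies $p_h$. If instead $\bar x$ and $\bar a$ share a prefix of length $r$, proceed symmetrically. If neither holds, both walks may move, and they blank with $a'$ empty. In every case at most $r$ letters are removed from each of $\bar a$ and $\bar p$, so $\Phi$ increases by at most 2.

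*A letter of some $z_h$ is next, and $\bar a$ begins with it.* Both walks copy. By Lemma 1(b), $\Phi$ does not increase.

*A letter of some $z_h$ is next, and $\bar a$ does not begin with it.* Both walks may move. By Lemma 1(c) with $j=0$, there are $\alpha,\beta\le r$ such that removing $\alpha$ letters from $\bar a$ and $\beta$ letters from $\bar p$ lowers $\Phi$. Let $\ell$ be the remaining length of $z_h$. Both walks keep the next $\min(\beta,\ell)$ letters of $z_h$, removing $\alpha$ letters from $\bar a$. If $\beta\le\ell$, then $\Phi$ decreases. If $\beta>\ell$, call the round *short*. The new $\bar p$ is then one edit away from the intended one, so $\Phi$ does not increase. Moreover, $z_h$ is exhausted and $p$ is not, so a block comes next.

There are $c$ block rounds and at most $c$ short rounds. Since $\Phi\ge0$, there are at most $\mathrm{ed}(a,p)+2c$ other rounds with a keep. Each of these rounds uses at most one move of each walk. ■

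We will need the consequence for tuples of strings. For two $g$-tuples, where $g\le k$, let $\mathrm{ed}$ be the sum of the distances between corresponding components. Given $g$-tuples $a$ and $u$, choose a walk of each component of $u$ against the corresponding component of $a$, with at most $5k$ moves in total. Record $(m,j)$, where $m$ is the tuple of templates and $j$ is the number of restores. Let $\Lambda(a,u)$ be the set of all such records. By (1),
$$|\Lambda(a,u)|\le\binom{5k+g}{g}(2r)^{20k}\le(2r)^{26k}.$$
Write $|m|_*$ for the number of stars in $m$.

**LEMMA 3** *If $\mathrm{ed}(a,p)\le k$ and $0\le\kappa\le k$, there is a set $W$ of at most $(2r)^{27k}$ records such that, for every $g$-tuple $x$,*
$$\mathrm{ed}(x,p)\le\kappa\iff\Lambda(a,x)\cap W\ne\emptyset .$$

**Proof:** Let $W$ contain $(m,j)$ whenever $j\ge 0$ and some $(m,j')\in\Lambda(a,p)$ has $j+j'+|m|_*\le\kappa$. Its size is at most $(k+1)(2r)^{26k}$.

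Suppose $(m,j)\in\Lambda(a,x)\cap W$. Performing the $j$ restores as edits turns $x$ into a *filling* of $m$, that is, $m$ with each star replaced by a string of length at most $r$. Likewise $j'$ edits turn $p$ into a filling of $m$. Two fillings are at distance at most $|m|_*$, so $\mathrm{ed}(x,p)\le\kappa$.

Conversely, if $\mathrm{ed}(x,p)\le\kappa$, the components have greedy alignments with $c\le\kappa$ blocks in total. Apply Lemma 2 to each. The walks of $x$ have at most $k+4c\le5k$ moves in total, as do those of $p$. They yield records $(m,j)$ and $(m,j')$ with $j+j'+|m|_*=c$. ■

**THEOREM 4** *Over any alphabet, unions of $s$ balls of radius at most $k$ under $\mathrm{ed}$ are learnable with $s^2(2r)^{O(k)}$ mistakes. The time per example is polynomial in $s$, $(2r)^k$ and the length of the longest example seen.*

**Proof:** Take $\mathcal A=\Lambda$ with $g=1$, and apply Lemma 3 and Theorem 1. ■

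### 4.3. Deformation

A *deformed pattern* is a rectangular array $p$ with budgets $\kappa_1,\kappa_2$, where $\kappa_1+\kappa_2\le k$. A picture *matches* it if some window $u$ satisfies $u\sim_{\kappa_1,\kappa_2}p$. The pattern may thus appear anywhere, be stretched or compressed vertically, have rows or pixels overwritten, and have parts of rows slide sideways, all in the same picture. Related row-based distances are studied by Baeza-Yates (1998).

A row of $p$ may be missing from the reference, which then gives no help in locating edits within that row. We therefore use one reference to align the rows and a second to compare them.

**THEOREM 5** *Deformed patterns are $(n^{12}(2r)^{O(k)},(2r)^{O(k)})$-explainable by two comparisons. Concepts with $s$ such patterns are learnable with mistake bound and time per example $\mathrm{poly}(n,s)(2r)^{O(k)}$.*

**Proof:** Let $u$ and $y$ be arrays. Take a walk of $u$ against $y$ with at most $5k$ moves, treating rows as letters. Mark each restore and blank as vertical or horizontal. A horizontal restore must remove exactly one row from each array. A horizontal blank must remove exactly one row from $u$, and it writes $\diamond$ in place of $*$. We allow at most $k$ horizontal blanks.

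The *outcome* of the marked walk is $(m,i,j,\hat u)$. Here $m$ is the template, $i$ is the number of vertical restores, $j$ is the sum of the distances between the two rows in each horizontal restore, and $\hat u$ is the tuple of rows removed from $u$ by horizontal blanks. By (1), there are at most $(2r)^{25k}$ outcomes.

Suppose $y\sim_{\kappa_1,\kappa_2}p$. We claim that $u\sim_{\kappa_1,\kappa_2}p$ if and only if $u$ and $p$ have outcomes $(m,i,j,\hat u)$ and $(m,i',j',\hat p)$ against $y$ with
$$i+i'+|m|_*\le\kappa_1,\qquad j+j'+\mathrm{ed}(\hat u,\hat p)\le\kappa_2.\tag{2}$$

Given such outcomes, the restores turn $u$ into a filling of $m$ using $i$ vertical and $j$ horizontal edits, with $\hat u$ in the places of the diamonds. The same holds for $p$, with $i'$, $j'$ and $\hat p$. The two fillings differ by at most $|m|_*$ vertical and $\mathrm{ed}(\hat u,\hat p)$ horizontal edits. This proves one direction.

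For the other, take a greedy alignment of $u$ with $p$ for the budgets $\kappa_1,\kappa_2$. It has at most $k$ blocks. As strings of rows, $y$ and $p$ are at distance at most $k$, since a horizontal edit replaces one row. Apply Lemma 2, and mark each restore and blank according to its block. Every block is counted exactly once in (2), which proves the claim.

We now define $\mathcal A(a,b,x)$. It enumerates

- a window $y$ of $a$;
- an outcome $(m,i,j,\hat b)$ of a window of $b$ against $y$;
- an outcome $(m,i,j,\hat x)$ of a window of $x$ against $y$, with the same first three entries;
- a record $\lambda\in\Lambda(\hat b,\hat x)$,

and returns all the tokens $(y,m,i,j,\hat b,\lambda)$. There are at most $n^{12}(2r)^{O(k)}$ of them, and they are computed in time $\mathrm{poly}(n)(2r)^{O(k)}$.

Let $T$ be the set of pictures matching $p$, and let $a\in T$. Fix a window $y$ of $a$ with $y\sim_{\kappa_1,\kappa_2}p$. Choose an outcome $(m,i',j',\hat p)$ of $p$ against $y$, and integers $i,j\ge0$ with $i+i'+|m|_*\le\kappa_1$ and $j+j'\le\kappa_2$. Let $T'$ be the set of pictures having a window with an outcome $(m,i,j,\hat x)$ against $y$ such that
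$$\mathrm{ed}(\hat x,\hat p)\le\kappa_2-j-j'.$$
By the claim, $T$ is the union of these sets $T'$. There are at most $(k+1)^2(2r)^{25k}$ of them.

Finally, let $b\in T'$. Some window of $b$ has an outcome $(m,i,j,\hat b)$ with $\mathrm{ed}(\hat b,\hat p)\le k$. Lemma 3, applied to $\hat b$, $\hat p$ and $\kappa_2-j-j'$, gives a set $W$. Then $T'$ is exactly the union, over $\lambda\in W$, of the sets defined by the rules with references $a,b$ and token $(y,m,i,j,\hat b,\lambda)$. Theorem 1 with $d=2$ completes the proof. ■

## 5. Noisy Labels and Statistical Queries

### 5.1. Classification Noise

References need not be known to be positive, so they can be drawn without labels. This lets us use the following result.

**THEOREM 6 (Kearns, 1993)** *A class that is efficiently learnable from statistical queries and unlabeled examples is efficiently PAC-learnable when each label is flipped independently with a fixed probability at most $\eta<1/2$. The running time depends polynomially on $1/(1-2\eta)$.*

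**THEOREM 7** *Let $\mathcal M$ be $(q,w)$-explainable by $d$ comparisons, for fixed $d$. Unions of $s$ members of $\mathcal M$ are SQ-learnable with running time and inverse tolerance polynomial in $s,q,w,1/\varepsilon,\log(1/\delta)$ and the running time of $\mathcal A$.*

**Proof:** We extend the procedure of collection and elimination in Kushilevitz and Roth (1996, Theorem 7). Put $Z=(d+1)sw^d$ and $\mu=\varepsilon/(2Z)$.

- *Collecting rules:* Draw $d+1$ batches, each of $\ell=\lceil\mu^{-1}\ln(Z/\delta)\rceil$ unlabeled examples. For every choice of $a_i$ from batch $i$, for $i\le d$, and of $x$ from the last batch, collect the rules on $(a_1,\dots,a_d)$ satisfied by $x$. This gives at most $N=q\ell^{d+1}$ rules.
- *Testing rules:* For each rule, query with tolerance $\varepsilon/(4N)$ the probability that an example is negative and satisfies it. Retain the rule if the answer is at most $\varepsilon/(4N)$.

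Output the disjunction of the retained rules. Its false positives have probability at most $\varepsilon/2$, and every collected rule contained in the target is retained.

To bound the false negatives, build a forest whose roots, at level 0, are the $s$ sets of the target. Call a node *heavy* if its probability is at least $\mu$. For a heavy node at level $i<d$, take as $a_{i+1}$ the first example of batch $i+1$ lying in it. Its children are the at most $w$ sets supplied by the definition. For a heavy node at level $d$, any example of the last batch lying in it causes its rule to be collected.

The forest has at most $Z$ nodes, and level $i$ depends only on the first $i$ batches. Each heavy node is missed by its batch with probability at most $\delta/Z$. So with probability at least $1-\delta$ none is missed. Every false negative then lies in a node that is not heavy, and these nodes have total probability at most $Z\mu=\varepsilon/2$. ■

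### 5.2. A Matching Lower Bound

We show that a damaged pattern can hold a table, with the picture selecting an entry. Similar encodings are used by Daniely and Vardi (2021) for DNF formulae.

Assume $k\ge2$ and $3kr\le n$. Put $g=\lfloor k/2\rfloor$, let $L$ be the largest power of two not exceeding $\max(r,2)$, and write $[L]=\{1,\dots,L\}$. By a *model* we mean either deformation or obstruction with one of the three choices of $\Gamma$.

**LEMMA 4** *In each model there are pictures $x(u)$, for $u\in[L]^g$, with the following property. For all nonempty $E_1,\dots,E_g\subseteq[L]$, some pattern is matched by $x(u)$ exactly when $u\in E_1\times\dots\times E_g$. All these patterns have the same rectangular shape and the same budgets.*

**Proof:** For obstruction, the shape is the first row. Take $g$ disjoint *zones* of $6r$ consecutive pixels in it. Positions $2r+1,\dots,2r+L$ of a zone are its *cells*, indexed by $[L]$. We describe zone $i$, writing $c=2r+u_i$. All pixels not mentioned are black.

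*The case $\Gamma=\{1\}$.* The picture is white at $c$, and the pattern is white on the cells in $E_i$. If $u_i\notin E_i$, no match is possible. Otherwise, two squares meeting the row in $[c-r,c-1]$ and $[c+1,c+r]$ cover all the other cells, since $L-1\le r$, and they cover only black pixels of the picture. Use budget $k$. The case $\Gamma=\{0\}$ is symmetric.

*The case $\Gamma=\{0,1\}$ and $r\ge2$.* The picture is white at $c-r$ and $c+r$. Neither is a cell, since $L\le r$. The pattern is white on the cells outside $E_i$. If $u_i\in E_i$, the same two squares cover all disagreements, and two are necessary. Otherwise the disagreements at $c-r$, $c$ and $c+r$ require three squares. No square reaches disagreements in two zones. Use budget $2g$.

*The case $\Gamma=\{0,1\}$ and $r=1$.* Use the first three pixels of the zone. The picture shows $100$ if $u_i=1$ and $010$ if $u_i=2$. The pattern shows $101$, $011$ or $000$ according as $E_i$ is $\{1\}$, $\{2\}$ or $\{1,2\}$. There is one disagreement if $u_i\in E_i$, and there are three otherwise. Use budget $g$.

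*Deformation.* Start with the construction for $\Gamma=\{0,1\}$, and let $\kappa$ be its budget. Convert each of its strings of $n$ bits into an $n\times n$ array. Row $v$ holds bit $v$, followed by a fixed-length binary code for $v$, padded with zeros. Use budgets $(\kappa,0)$.

If $\kappa$ intervals of length $r$ cover the disagreements, then $\kappa$ vertical edits turn the pattern into the whole picture. Conversely, suppose some window matches. By Lemma 1(a), all rows of the pattern outside $\kappa$ such intervals occur in that window. Each of these rows has full width and carries its own index, so it occurs at the same index in the picture. Hence the intervals cover all disagreements. ■

**THEOREM 8** *Let $1\le j\le g$ and $B=\sum_{i\le j}\binom gi(L-1)^i$. In each model, suppose an SQ algorithm learns concepts with at most $2^j$ patterns to error $1/4$ with probability at least $1/2$, using at most $Q$ queries of tolerance at least $\tau$. Then $Q/\tau^2\ge2B-16$.*

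**Proof:** Identify $[L]$ with $\mathbb F_2^{\log L}$, and draw $x(u)$ for uniform $u$. For each $\xi=(\xi_1,\dots,\xi_g)$ with at most $j$ nonzero components, let
$$f_\xi(u)=(-1)^{\sum_i\langle\xi_i,u_i\rangle}.$$
These $B$ functions are orthonormal. Fixing the values of the inner products with $\xi_i\neq0$ shows that $f_\xi^{-1}(-1)$ is a union of at most $2^j$ products of nonempty sets. By Lemma 4, each $f_\xi$ is the labeling of a concept in the class, with $-1$ standing for positive.

We finish with the orthogonality argument of Blum et al. (1994), in the form given by Szörényi (2009). Fix the learner's coins and unlabeled examples, which are independent of $\xi$. A query with label $y=\pm1$ can be written $\phi_0(u)+y\phi_1(u)$, where $|\phi_1|\le1/2$. Let the oracle answer $\mathbb E\phi_0$ whenever this is valid. By Bessel's inequality, it is invalid for at most $1/(4\tau^2)$ targets.

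Thus all but $Q/(4\tau^2)$ targets lead to the same hypothesis. By Bessel's inequality again, that hypothesis has correlation at least $1/2$ with at most four targets. Averaging over the fixed choices gives $B/2\le Q/(4\tau^2)+4$. ■

**COROLLARY 1** *Let $k=k(n)$ and $r=r(n)$ satisfy $3kr\le n$. Consider concepts with polynomially many deformed patterns, or polynomially many obstructed patterns whose shapes can be listed in polynomial time.*

- *If $k\log2r=O(\log n)$, they are efficiently learnable in the mistake-bound and SQ models, and in the PAC model with classification noise.*
- *Otherwise there is no efficient SQ algorithm, even for $n$ patterns of one known rectangular shape.*

**Proof:** The first part follows from Theorems 3, 5, 6 and 7.

For the second, $K=k\log(2r)/\log n$ tends to infinity along some sequence of values of $n$. Since $k\ge K$, we may assume $k\ge2$, and then $g\ge k/3$. We use the inequalities $L^3\ge2r$, $L-1\ge r/3$ and $r\ge\log2r$.

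If $g\le\log n$, take $j=g$. Then
$$B=L^g\ge(2r)^{k/9}=n^{K/9}.$$
Otherwise take $j=\lfloor\log n\rfloor$. Then
$$B\ge\Big(\frac{g(L-1)}{j}\Big)^j\ge\Big(\frac{kr}{9\log n}\Big)^j\ge(K/9)^{\lfloor\log n\rfloor}.$$
In both cases $2^j\le n$ and $B$ is superpolynomial along the sequence. Apply Theorem 8. ■

For $r=1$ and $\Gamma=\{1\}$, the hard patterns all have budget exactly $k$. In the original model of obstruction noise, therefore, efficient SQ learning of polynomially many patterns tolerates $O(\log n)$ obstructed pixels and no more.

## 6. Discussion

Two ideas from string and graph algorithms are related to our method. Algorithms for the closest string problem start from an input string and search for a center near it (Gramm, Niedermeier, & Rossmanith, 2003). Our learner also starts near a center, but it never recovers one, and it never decides which examples share a center. The lists $\Lambda(a,u)$ resemble the 2-hop labels of Cohen et al. (2003), which determine a distance through a common entry of two lists. Lemma 3 provides such lists for the strings near $a$, with a number of entries independent of the string length.

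Tolerance of damage does not follow from polynomial explainability alone. Take $k$ groups of variables, each with $m$ address bits and $m$ data bits. Allow the monomials that, in each group, fix all address bits with exactly one zero, and fix the data bit at that address. An example satisfies at most one such monomial, which is easy to find, so the class is polynomially explainable. Now allow $k$ zeros to be obstructed. On examples whose address bits are all 1, the whole budget is spent on the addresses. The class then contains $m^k$ parities, each with $2^{k-1}$ monomials. By the argument of Theorem 8, it is not efficiently SQ-learnable for any unbounded $k\le\log m$. The list of shapes in Theorem 3 thus cannot be replaced by an arbitrary explanation algorithm.

Our lower bound applies to SQ algorithms, and we have not shown that general PAC algorithms stop at the same threshold. It also uses many patterns, as it must for $r=1$ and $\Gamma=\{1\}$, where Kushilevitz and Roth learn a single pattern for every $k$. Finally, we leave open whether Theorem 5 extends to deformations that insert and delete both whole rows and whole columns at unit cost.

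## References

Baeza-Yates, R. (1998). Similarity in two-dimensional strings. In *Proceedings of COCOON '98*.

Becerra-Bonache, L., C. de la Higuera, J.-C. Janodet, & F. Tantini. (2008). Learning balls of strings from edit corrections. *Journal of Machine Learning Research*, 9:1841–1870.

Blum, A. (1992). Learning boolean functions in an infinite attribute space. *Machine Learning*, 9(4):373–386.

Blum, A., M. Furst, J. Jackson, M. Kearns, Y. Mansour, & S. Rudich. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *Proceedings of STOC '94*.

Blum, A. & K. Ravichandran. (2024). A model for combinatorial dictionary learning and inference. arXiv:2407.18436.

Cohen, E., E. Halperin, H. Kaplan, & U. Zwick. (2003). Reachability and distance queries via 2-hop labels. *SIAM Journal on Computing*, 32(5):1338–1355.

Daniely, A. & G. Vardi. (2021). From local pseudorandom generators to hardness of learning. In *Proceedings of COLT 2021*.

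de la Higuera, C., J.-C. Janodet, & F. Tantini. (2008). Learning languages from bounded resources: The case of the DFA and the balls of strings. In *Proceedings of ICGI 2008*.

Eiben, E., R. Ganian, I. Kanj, S. Ordyniak, & S. Szeider. (2023). The computational complexity of concise hypersphere classification. In *Proceedings of ICML 2023*. arXiv:2312.07103.

Golovnev, A., M. Göös, D. Reichman, & I. Shinkar. (2019). String matching: Communication, circuits, and learning. arXiv:1709.02034.

Gramm, J., R. Niedermeier, & P. Rossmanith. (2003). Fixed-parameter algorithms for Closest String and related problems. *Algorithmica*, 37(1):25–42.

Kearns, M. (1993). Efficient noise-tolerant learning from statistical queries. In *Proceedings of STOC '93*, pages 392–401.

Kushilevitz, E. & D. Roth. (1996). On learning visual concepts and DNF formulae. *Machine Learning*, 24:65–85.

Landau, G. M. & U. Vishkin. (1988). Fast string matching with $k$ differences. *Journal of Computer and System Sciences*, 37(1):63–78.

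Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318.

Littlestone, N. (1989). From on-line to batch learning. In *Proceedings of COLT '89*.

Pitt, L. & L. G. Valiant. (1988). Computational limitations on learning from examples. *Journal of the ACM*, 35(4):965–984.

Shvaytser, H. (1990). Learnable and nonlearnable visual concepts. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 12(5):459–466.

Szörényi, B. (2009). Characterizing statistical query learning: Simplified notions and proofs. In *Proceedings of ALT 2009*.

Ukkonen, E. (1985). Algorithms for approximate string matching. *Information and Control*, 64:100–118.
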